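# A SHORT PROOF OF THE JONEJA–ROUNDY THEOREM ON CONTINUOUS-TIME FLOWS IN TREES

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction and Earlier Work.

Joneja and Roundy (1991) gave an algorithm for a continuous-time flow problem on a tree with arbitrarily oriented arcs. Their main result, Theorem 2 of their report, assumes that the cumulative supplies are continuous and regular, in the sense recalled below. It asserts that the algorithm stops and returns optimal primal and dual solutions. This paper gives a shorter proof for the same algorithm under the same hypotheses.

The proof rests on two observations. First, the algorithm computes a running minimum at each node, so its output has a closed form. Second, adding up the conservation equations, each at the time where its node is cut, gives an exact formula for the duality gap. Every term of that formula vanishes on the closed form.

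**Earlier Work.**

The only previous proof of the full theorem that we know is the original one. It derives four complementary slackness conditions by Stieltjes integration by parts. It then tracks the forward procedure with a seven-part induction hypothesis, and uses separate oscillation arguments for progress and for termination. A similar induction for the backward procedure is left to the reader. Here one identity replaces the four conditions, and the induction hypothesis is a single equality. One oscillation argument suffices, and the backward procedure is covered by a change of variable.

The ingredients are not new. Subtracting the running minimum from a path is the reflection map of Skorokhod (1961). Summing conservation equations over a cut goes back to Ford and Fulkerson (1962). Averaging a dual solution over its level sets is also standard; see Strang (1983).

The recursion that emerges is dynamic programming on a tree. Sourd (2005) uses this method to time tasks with general completion costs under tree precedence constraints. Closest to our treatment are Kolmogorov, Pock and Rolínek (2016), who apply it to total variation problems. For piecewise linear data they compute one-sided minima by a sweep and obtain the opposite direction by reversal. Ajanthan, Hartley and Salzmann (2017) discuss the correspondence between such recursions and flows for finite label sets. Our contribution is to apply these ideas to the Joneja–Roundy algorithm, where one must also account for continuous-time flows, for dual solutions that are not cuts, and for termination on all regular data. No result of the cited papers is assumed.

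**Plan of the Paper.**

Section 2 states the problem and Section 3 proves the gap formula. Section 4 describes the algorithm, proves the theorem and gives an example. Section 5 counts operations for piecewise linear data, and Section 6 concludes.

## Section 2. The Problem and Its Data.

Let $(\mathcal N,\mathcal A)$ be a tree with directed arcs, and let $T>0$. Fix a class $\mathcal C$ of real functions of a real variable with the following properties.

**Property I.** Constants belong to $\mathcal C$.

**Property II.** Sums and differences of members are members.

**Property III.** A member remains a member when its values on an interval are replaced by zero.

**Property IV.** Members have bounded variation on bounded intervals.

**Property V.** No member $f$ admits a bounded monotone sequence $t_1,t_2,\dots$ with $f(t_k)>\max\{f(t_{k-1}),f(t_{k+1})\}$ for every even $k$.

Members of $\mathcal C$, and their restrictions to $[0,T]$, are called *regular*. By Properties II and III, a regular function times the indicator of an interval is regular. Hence a function pieced together from regular functions on finitely many intervals is regular.

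Each node $n$ has a continuous regular *cumulative supply* $s_n$ on $[0,T]$, with $s_n(0)=0$. The unknowns are the *horizontal flow* $x_n(t)$ held at node $n$ at time $t$, and the cumulative *vertical flow* $y_{mn}(t)$ on arc $(m,n)$. Problem **(P)** is to minimize

$$\operatorname{cost}(x)=\sum_n\,[x_n(0)+x_n(T)]$$

over regular right-continuous functions satisfying, for all nodes, arcs and $t\in[0,T]$,

$$x_n(t)-x_n(0)=s_n(t)+\sum_{(m,n)\in\mathcal A}y_{mn}(t)-\sum_{(n,k)\in\mathcal A}y_{nk}(t),\tag{1}$$

$$x_n\ge 0,\qquad y_{mn}(0)=0,\qquad y_{mn}\text{ is non-decreasing.}\tag{2}$$

**Notation**

- $1,\dots,N$: the nodes, numbered so that $N$ is the root and children precede their parents.
- $\pi(n)$ and $\sigma(n)$: the parent and the set of children of $n$.
- $U$: the *upper* nodes, those with $(\pi(n),n)\in\mathcal A$.
- $L$: the *lower* nodes, those with $(n,\pi(n))\in\mathcal A$.
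- $e_n$: the signed flow from $n$ to its parent. Thus $e_n=y_{n,\pi(n)}$ for $n\in L$, $e_n=-y_{\pi(n),n}$ for $n\in U$, and $e_N=0$.

## Section 3. Cuts and the Duality Gap.

The dual problem **(D)** is to maximize

$$\sum_n\int_0^T z_n\,ds_n$$

over non-decreasing left-continuous functions $z_n:[0,T]\to[-1,1]$ such that $z_m\le z_n$ for every arc $(m,n)$.

A *feasible cut* is a family of times $C_n\in[0,T]$ such that $C_m\ge C_n$ for every arc $(m,n)$. We identify it with the feasible solution of (D) in which $z_n=-1$ on $[0,C_n]$ and $z_n=1$ on $(C_n,T]$. Its objective value is

$$V(C)=\sum_n\,[s_n(T)-2s_n(C_n)].$$

**Theorem 1 (Gap Formula).** *If $x,y$ satisfy (1) and (2), and $C$ is a feasible cut, then*

$$\operatorname{cost}(x)-V(C)=2\sum_n x_n(C_n)+2\sum_{(m,n)\in\mathcal A}[y_{mn}(C_m)-y_{mn}(C_n)].\tag{3}$$

*If $x,y$ are feasible for (P) and the right side is zero, then $x,y$ are optimal for (P) and $C$ is optimal for (D).*

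**Proof.** Sum (1) over $n$, first with $t=T$ and then with $t=C_n$:

$$\sum_n[x_n(T)-x_n(0)]=\sum_n s_n(T),$$

$$\sum_n[x_n(C_n)-x_n(0)]=\sum_n s_n(C_n)-\sum_{(m,n)\in\mathcal A}[y_{mn}(C_m)-y_{mn}(C_n)].$$

The first equation minus twice the second gives (3). By (2), the right side of (3) is non-negative, so $V(C)\le\operatorname{cost}(x)$.

This bound extends to any feasible solution $z$ of (D). For $-1<\theta<1$, the times

$$C_n^\theta=\sup\big(\{0\}\cup\{t:z_n(t)\le\theta\}\big)$$

form a feasible cut. At $t>0$ its $n$th function equals $1$ if $z_n(t)>\theta$ and $-1$ otherwise, and the average of this over $\theta$ is $z_n(t)$. Since $s_n$ is continuous and of bounded variation, $ds_n$ is a finite signed measure with no mass at $0$. Fubini's theorem gives

$$\sum_n\int_0^T z_n\,ds_n=\frac12\int_{-1}^1V(C^\theta)\,d\theta\le\operatorname{cost}(x).$$

Thus no feasible dual value exceeds any feasible primal cost, and a pair with equal values is optimal. □

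## Section 4. The Algorithm Solves (P).

We restate the algorithm of Joneja and Roundy in the present notation, beginning with its subroutines.

**Procedure FlowForward**

*Input:* a continuous function $f$ on $[0,T]$.
*Output:* functions $x,y$ and a list $\mathcal H$ of intervals.

Start with $w=0$, $y(0)=0$ and $\mathcal H$ empty. Alternate the following two moves until $w=T$. The first move is horizontal if $f(t)>f(0)$ for all small $t>0$, and vertical otherwise.

- *Horizontal move.* Let $u=\sup\{v\in[w,T]:f\ge f(w)\text{ on }[w,v]\}$. On $[w,u]$ put $x=f-f(w)$ and $y=y(w)$. Record in $\mathcal H$ the interval $(w,u)$ if $u<T$, or $(w,T]$ if $u=T$. Replace $w$ by $u$.
- *Vertical move.* Let $u=\sup\{v\in[w,T]:f\text{ is non-increasing on }[w,v]\}$. On $[w,u]$ put $x=0$ and $y=y(w)+f(w)-f$. Replace $w$ by $u$.

A time is *free* if it lies in no recorded interval.

**Procedure FlowBackward**

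Run FlowForward on $t\mapsto f(T-t)$, obtaining $x,y,\mathcal H$. Return the functions $x(T-t)$ and $y(T)-y(T-t)$, and the images of the intervals under $t\mapsto T-t$.

The report writes this second procedure out in full. Its lines become those of FlowForward on reversing time and changing the sign of $y$, and its closing normalization adds the constant $y(T)$. (We correct two evident misprints there: the initial horizontal flow is $0$, and the interval in its Line 8 is $[v,w]$.)

**The Network Flow Algorithm**

*Step 1: Flows.* For $n=1,\dots,N$, form

$$S_n=s_n+\sum_{m\in\sigma(n)}e_m.\tag{4}$$

If $n\in U$, apply FlowForward to $S_n$. If $n\in L$, apply FlowBackward. The output gives $x_n$, the flow on the arc joining $n$ and $\pi(n)$, and the free times of $n$. At the root, put $x_N=S_N-\min S_N$ and let $C_N$ be any minimizer of $S_N$.

*Step 2: Cut.* For $n=N-1,\dots,1$, let $C_n$ be the supremum of the free times of $n$ in $[0,C_{\pi(n)}]$ if $n\in U$. Let it be the infimum of those in $[C_{\pi(n)},T]$ if $n\in L$.

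**Theorem 2 (Joneja and Roundy).** *On any directed tree with continuous regular supplies $s_n$ satisfying $s_n(0)=0$, the Network Flow Algorithm stops after finitely many moves. Its flows are optimal for (P) and its cut is optimal for (D).*

**Proof.** We need two facts about a single function.

**Claim 1:** *If $f$ is continuous and regular, then $[0,T]$ can be divided into finitely many intervals on each of which $f$ is monotone.*

**Proof of Claim 1:** By compactness and continuity, it is enough to show that, on each side of each point $w$, $f$ is monotone on some open interval adjoining $w$. (At $0$ and $T$ only the inner side is considered.) Suppose this fails on one side of $w$. On that side choose pairs of points, each pair nearer to $w$ than the last, across which $f$ alternately rises and falls. The points form a bounded monotone sequence along which $f$ goes up infinitely often and down infinitely often. Discard consecutive repetitions of a value, and keep only the turning points, starting from a trough. The resulting sequence contradicts Property V. **End of Proof of Claim 1.**

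**Claim 2:** *Let $f$ be continuous with $r$ monotone pieces, and let $M(t)=\min_{[0,t]}f$. Then FlowForward stops within $2r$ moves and returns*

$$x=f-M,\qquad y=M(0)-M.$$

*On the interval of each move, $M$ is constant or equals $f$. For every $t$ there is a last free time in $[0,t]$, and it minimizes $f$ over $[0,t]$.*

**Proof of Claim 2:** Let $[a,b]$ be a monotone piece. From anywhere in $[a,b)$, a horizontal move reaches at least $b$ if $f$ is non-decreasing on the piece, and a vertical move does so if $f$ is non-increasing. Moves alternate and never go left, so at most two of them start in $[a,b)$. This gives the bound $2r$.

Next, every move starts at a point where

$$f(w)=M(w).$$

This holds at $w=0$. If it holds at the start of a vertical move, then $M=f$ on $[w,u]$. If it holds at the start of a horizontal move, then $M=f(w)$ on $[w,u]$, and continuity gives $f(u)=f(w)$ when $u<T$. So the equality passes to the next move. In both cases the move assigns $x=f-M$ and keeps $y+M$ constant, which proves the formulas.

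These two cases also show that $f(t)=M(t)$ whenever $t$ is free, which is the last assertion for such $t$. If $t$ lies in a recorded interval, the last free time before it is that interval's left end $w$, and $f(w)=M(t)$. **End of Proof of Claim 2.**

*The output.* Define

$$J_n(t)=\begin{cases}[0,t],&n\in U,\\ [t,T],&n\in L,\\ [0,T],&n=N,\end{cases}\qquad\qquad M_n(t)=\min_{J_n(t)}S_n .$$

Suppose inductively that $e_m$ is continuous and regular for each child $m$ of $n$. Then so is $S_n$. By Claim 1, both $S_n(t)$ and $S_n(T-t)$ have finitely many monotone pieces. Apply Claim 2 to the former if $n\in U$. Apply it to the latter if $n\in L$, in which case $M(T-t)=M_n(t)$. Either way the procedure stops, and

$$x_n=S_n-M_n,\qquad e_n=M_n-M_n(0).\tag{5}$$

At the root, (5) holds by definition. The function $M_n$ is continuous, and it is regular because it is pieced together from $S_n$ and constants on finitely many intervals. Hence $x_n$ and $e_n$ are continuous and regular. This completes the induction and shows that the algorithm is finite. The last part of Claim 2 also gives, for $n<N$,

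$$C_n\text{ is a minimizer of }S_n\text{ over }J_n(C_{\pi(n)}).\tag{6}$$

*Feasibility.* By (4) and (5), every $e_n$ and $S_n$ vanishes at $0$. Hence $x_n-x_n(0)=S_n-e_n$, which is (1). We have $x_n\ge0$ because $t\in J_n(t)$. The function $M_n$ is non-increasing for $n\in U$ and non-decreasing for $n\in L$, which gives the rest of (2). The cut is feasible because $C_n\in J_n(C_{\pi(n)})$.

*Optimality.* For $n<N$ we have $C_n\in J_n(C_n)\subseteq J_n(C_{\pi(n)})$. Therefore (6) yields

$$S_n(C_n)=M_n(C_n)=M_n(C_{\pi(n)}).$$

By (5), the first equality says that $x_n(C_n)=0$ and the second that $e_n(C_n)=e_n(C_{\pi(n)})$. Also $x_N(C_N)=0$. Every term on the right of (3) is thus zero, and Theorem 1 applies. □

As an example, take $T=4$ and three nodes, with arcs $(3,1)$ and $(2,3)$. Node 1 is upper and node 2 is lower. All functions in Table 1 are linear between consecutive integers.

**Table 1: A Three-Node Instance**

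| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $s_1=S_1$ | 0 | −1 | 0 | −1 | −2 |
| $M_1$ | 0 | −1 | −1 | −1 | −2 |
| $s_2=S_2$ | 0 | 1 | 0 | −1 | 1 |
| $M_2$ | −1 | −1 | −1 | −1 | 1 |
| $s_3$ | 0 | 1 | −1 | 1 | 1 |
| $S_3$ | 0 | 0 | −2 | 0 | 1 |
| $M_3$ | −2 | −2 | −2 | −2 | −2 |

By (5), the three nodes contribute $0$, $1$ and $5$ to the cost. The cut is $(C_1,C_2,C_3)=(1,3,2)$, and its value is also $6$.

## Section 5. Operation Count for Piecewise Linear Supplies.

This section is not needed for Theorem 2. Suppose that the $s_n$ are continuous and piecewise linear, given as sorted lists with $B$ pieces in all. Formula (5) gives a quick route to the $O(NB)$ bound of Joneja and Roundy. The count of pieces below is essentially theirs, and Kolmogorov, Pock and Rolínek (2016) also use it.

A running minimum $M$ has no more linear pieces than $f$. Indeed, on a linear piece $[a,b]$ of $f$, the function $M$ is linear unless $f(a)>M(a)>f(b)$. In that case $M$ has two pieces on $[a,b]$, but it is constant on a neighborhood of $a$, so the first of them merely prolongs the preceding piece.

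By (4), (5) and induction, $S_n$ therefore has no more pieces than the supplies in its subtree have together. Each addition in (4), each procedure call and each choice of $C_n$ is a scan of lists of length $O(B)$. There are $O(N)$ such scans, so the algorithm uses $O(NB)$ arithmetic operations and comparisons.

## Section 6. Concluding Remarks.

The Network Flow Algorithm evaluates the formulas (4)–(6), and these make the gap (3) vanish term by term. Properties I–III and V serve only to show that the evaluation is finite and that its result lies in $\mathcal C$.

Consequently, suppose that the supplies are merely continuous and of bounded variation, with $s_n(0)=0$, and that the flows in (P) are not required to be regular. Then (4)–(6) still define optimal primal and dual solutions on any directed tree, by the same feasibility and optimality arguments. We make no claim of finite termination in that setting.
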